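\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\h}[1]{\widehat{#1}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\td}{\widetilde{d}}
\newcommand{\tk}{\widetilde{\kappa}}
\newcommand{\kS}{\kappa_{\widetilde{\Sigma}}}
\newcommand{\kG}{\kappa_{\widetilde{\Gamma}}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\rowsum}[1]{|\!|\!|#1|\!|\!|_{\infty}}
\newcommand{\MAD}{MAD$_{\mathrm{GQ}}$}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

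\title{A Short Proof of Edge Recovery for Nonparanormal Graph Quilting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphical models are often fitted to data, such as calcium imaging recordings, in which the variables are measured in overlapping blocks and many pairs are never seen together. For this Graph Quilting problem under a Gaussian copula, Chang, Zheng, Dasarathy and Allen state that a thresholded rank-based estimator finds the edges among observed pairs exactly, together with a minimal superset of the remaining edges. Their proof imports a fixed point analysis of the graphical Lasso, perturbation lemmas for Schur complements, and a population theory. We give a short, self-contained proof with the same error levels, thresholds and probability. Its main step minimizes the loss over a small box and evaluates the optimality condition at a single test point. A ten-node example shows that the minimality claim is false as printed. We therefore prove the second conclusion for the explicit superset that the original argument works with, under the sample size condition that this argument uses.
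\end{abstract}

\section{Introduction}\label{sec:intro}

Graphical models describe the conditional dependence among many variables, and in neuroscience they are used to estimate functional connectivity. A calcium imaging experiment often records the neurons in overlapping groups, so that whole blocks of the covariance matrix are missing. Estimating the graph from such data is the Graph Quilting problem.

Several approaches to this problem have been studied. \citet{vinci2019} introduced the \MAD{} method for Gaussian data. It fits a graphical Lasso with no edges among the unobserved pairs, and then looks for traces of the omitted edges in Schur complements of the fit. \citet{chang2022} instead complete the covariance matrix under a low-rank model, and \citet{keret2026} combine the blocks by integer programming. Since neuronal activity is far from Gaussian, \citet{chang2023} adapted \MAD{} to the nonparanormal model of \citet{liu2009} by using rank correlations. Their main result, Theorem 1, is an edge recovery guarantee for this procedure, called \MAD-NPN.

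Most of the work behind that theorem is done by reference. The entrywise error bound follows \citet{vinci2019}, who adapt the primal-dual witness method \citep{wainwright2009,ravikumar2011}. That method establishes the existence of the estimator, introduces a second estimator restricted to the true support, locates it by Brouwer's fixed point theorem, and checks that the two agree. The recent sharper analysis of the graphical Lasso by \citet{graczyk2025} also uses a fixed point argument. Direct convexity arguments are known \citep{rothman2008,li2014}, but they control the Euclidean error and so pay for the total number of edges rather than the maximum degree. The proof of \citet{chang2023} further uses two matrix lemmas and two population theorems from \citet{vinci2019}, and an eigenvalue perturbation step with a sample size condition of its own.

In this paper we give a proof that needs none of these results. It rests on two observations. First, if the loss is minimized over a small box around the target, then a Newton-type step from the minimizer stays in the box, and this forces the step to be zero. Existence, sparsity and the error bound then come from one argument, with no fixed point theorem. Second, Schur complements preserve the positive semidefinite order, which gives a better perturbation bound with no smallness condition. Beyond linear algebra, we use only the first-order condition for convex minimization, McDiarmid's inequality and Sheppard's formula.

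Several ingredients are borrowed, although we prove them here. The box, the Newton-type map, the remainder bound and the dual feasibility check come from \citet{ravikumar2011}; what changes is that the map supplies a test point instead of a fixed point. The monotonicity of Schur complements is classical \citep{anderson1971}. The concentration of rank correlations is due to \citet{liu2012} and \citet{xue2012}, and we follow the latter in using bounded differences. The reasoning that links thresholds, distortions and unobserved edges is that of \citet{vinci2019} and \citet{chang2023}.

The paper proceeds as follows. Section~\ref{sec:meth} sets out the model and the procedure. Section~\ref{sec:theory} states the theorem and lists where it departs from the printed version. Section~\ref{sec:ex} gives counterexamples to the printed version. The proofs are in the Appendix.

\section{Nonparanormal Graph Quilting}\label{sec:meth}

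\subsection{Problem Set-up}

\begin{definition}
A random vector $X\in\mathbb{R}^p$ is nonparanormal with correlation matrix $\Sigma\succ0$ if there are monotone functions $f_1,\dots,f_p$ with $(f_1(X_1),\dots,f_p(X_p))^\top\sim\mathcal{N}(0,\Sigma)$.
\end{definition}

We take each $f_j$ nondecreasing, since replacing $f_j$ by $-f_j$ only changes signs in $\Sigma$. Put $\Theta=\Sigma^{-1}$ and $E=\{(i,j):i\ne j,\ \Theta_{ij}\neq0\}$. For $k=1,\dots,K$ we observe $n_k\ge2$ independent copies of $X_{V_k}$, where $V_k\subset[p]$ has $p_k$ elements. The observed pairs are $O=\bigcup_kV_k\times V_k$, and we write $E_O=E\cap O$ and $E_{O^c}=E\setminus O$.

For a matrix $M$, let $\|M\|_\infty$ be the largest absolute entry, $\rowsum{M}$ the largest absolute row sum, $\|M\|_2$ the spectral norm, and $\|M\|_{1,\off}=\sum_{i\ne j}|M_{ij}|$. Let $\langle M,N\rangle=\sum_{i,j}M_{ij}N_{ij}$. For $M\succ0$, the Schur complement on block $k$ is
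\[
M^{(k)}=M_{V_k,V_k}-M_{V_k,V_k^c}(M_{V_k^c,V_k^c})^{-1}M_{V_k^c,V_k}=\big((M^{-1})_{V_k,V_k}\big)^{-1}.
\]

\subsection{The \texorpdfstring{\MAD}{MADGQ}-NPN Method}

For $(i,j)\in O$, let $\h\rho_{ij}$ and $\h\tau_{ij}$ be Spearman's rho and Kendall's tau, computed in each block containing $i$ and $j$ and then averaged over those blocks. Choose one of the two statistics and set
\[
\h\Sigma_{ij}=2\sin\Big(\frac\pi6\h\rho_{ij}\Big)\qquad\text{or}\qquad\h\Sigma_{ij}=\sin\Big(\frac\pi2\h\tau_{ij}\Big),
\]
with $\h\Sigma_{O^c}=0$. Given a penalty $\lambda>0$, the procedure solves\footnote{Equation (4) of \citet{chang2023} prints the penalty with the opposite sign, an evident misprint.}
\begin{equation}\label{eq:lasso}
\h\Theta=\argmin_{M\succ0,\ M_{O^c}=0}F(M),\qquad F(M)=\langle\h\Sigma,M\rangle-\log\det M+\lambda\|M\|_{1,\off}.
\end{equation}
Given thresholds $\tau_1,\tau_2$, say that node $i\in V_k$ is \emph{flagged} in block $k$ if $\tau_2<|\h\Theta^{(k)}_{ij}|<\tau_1$ for some $j\in V_k\setminus\{i\}$. Let $\h W$ be the set of nodes flagged in every block that contains them. The output is
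\[
\h E_O=\{(i,j)\in O:i\ne j,\ |\h\Theta_{ij}|>\tau_1\},\qquad \h E_{O^c}=O^c\cap(\h W\times\h W).
\]

\section{Edge Recovery of \texorpdfstring{\MAD}{MADGQ}-NPN}\label{sec:theory}

We use the quantities of \citet{chang2023}. The population version of \eqref{eq:lasso} is
\[
\tT=\argmin_{M\succ0,\ M_{O^c}=0}\ \langle\Sigma,M\rangle-\log\det M,\qquad\tS=\tT^{-1}.
\]
Stationarity gives $\tS_O=\Sigma_O$, so $\tT^{(k)}=(\Sigma_{V_k,V_k})^{-1}=\Theta^{(k)}$. The \emph{distortion} of a pair $i,j\in V_k$ is therefore
\begin{equation}\label{eq:dist}
\delta^{(k)}_{ij}:=\Theta_{ij}-\tT^{(k)}_{ij}=\Theta_{i,U}(\Theta_{U,U})^{-1}\Theta_{U,j},\qquad U=V_k^c.
\end{equation}

\begin{definition}[Supersets of $E_{O^c}$]\label{def:sup}
Let $\cD_\off(\Sigma)=\{(i,j,k):i\neq j,\ \delta^{(k)}_{ij}\ne0\}$. Node $i$ is \emph{distorted} in block $k$ if $(i,j,k)\in\cD_\off(\Sigma)$ for some $j$. Let $W$ be the set of nodes distorted in every block that contains them, and put
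\[
\cS_W=O^c\cap(W\times W).
\]
The minimal superset $\cS_\off$ of \citet{chang2023} is the union of the unobserved edge sets $E'_{O^c}$ of all $\Sigma'\succ0$ with $\Sigma'_O=\Sigma_O$ and $\cD_\off(\Sigma')=\cD_\off(\Sigma)$.
\end{definition}

The signal and the distortion are measured by
\[
\nu=\min_{(i,j)\in E_O}|\Theta_{ij}|,\qquad
\delta=\max_{(i,j)\in O,\,i\ne j}|\Theta_{ij}-\tT_{ij}|,\qquad
\psi=\min_{(i,j,k):\,0<|\tT^{(k)}_{ij}|<\delta}\min\big\{|\tT^{(k)}_{ij}|,\ \delta-|\tT^{(k)}_{ij}|\big\},
\]
where an empty minimum is $+\infty$. Let $S\subseteq O$ be the support of $\tT$, including the diagonal. Let $\td$ be the largest number of nonzero entries in a row of $\tT$, and let $m=\min\{\sqrt{|S|},\td\}$. We regard $\Gamma=\tS\otimes\tS$ as the positive definite operator $M\mapsto\tS M\tS$, and put
\[
\kS=\rowsum{\tS},\qquad\kG=\rowsum{(\Gamma_{S,S})^{-1}},\qquad\tk=\lambda_{\max}(\tT)/\lambda_{\min}(\tT).
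\]
The assumptions are numbered as in \citet{chang2023}.

\begin{assump}[Weak distortion]\label{as:weak}
$\delta<\nu/2$.
\end{assump}
\noindent This is needed only for the first range of thresholds below to be nonempty.

\begin{assump}\label{as:path}
Let $H_i=\{h:(i,h)\in O^c\}$. If $i\in V_k$ has a neighbor in $H_i$, then some such neighbor is joined to some $j\in V_k\setminus\{i\}$ by a path within $H_i\cup\{j\}$.
\end{assump}
\noindent This is used only in Proposition~\ref{prop:sup}.

\begin{assump}\label{as:small}
If $i$ is distorted in block $k$, then $0<|\tT^{(k)}_{ij}|<\delta$ for some $j\in V_k\setminus\{i\}$.
\end{assump}

\begin{assump}[Incoherence]\label{as:incoh}
For some $0<\alpha\le1$, every $e\in O\setminus S$ satisfies $\|\Gamma_{e,S}(\Gamma_{S,S})^{-1}\|_1\le1-\alpha$.
\end{assump}

\begin{assump}[Block measurements]\label{as:cover}
The blocks cover $[p]$, and $|O|>p$.
\end{assump}

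\begin{assump}[Regularization]\label{as:lambda}
For a constant $C_0\ge640$ and a number $r\ge r_0:=\max_k\sqrt{\log p_k/n_k}$,
\[
\frac{C_0r}{2\alpha}\le\lambda\le\frac{2C_0r}{\alpha}.
\]
\end{assump}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:incoh}--\ref{as:lambda} hold. Put $\varepsilon_1=\frac{C_0}4\kG(1+\frac8\alpha)r$, let $\varepsilon_2\ge\tk m\varepsilon_1$, and suppose that
\begin{equation}\label{eq:n}
3\Big(1+\frac8\alpha\Big)\big(\kS+\kS^3\kG\big)\td\,\varepsilon_1\le1 .
\end{equation}
Then, with probability at least $1-\sum_kp_k^{-10}$, problem \eqref{eq:lasso} has a unique solution and both of the following hold.
\begin{itemize}
\item \emph{\textbf{Exact recovery in $O$.}} If $\delta+\varepsilon_1\le\tau_1<\nu-\delta-\varepsilon_1$, then $\h E_O=E_O$.
\item \emph{\textbf{Superset recovery in $O^c$.}} If Assumption~\ref{as:small} holds, $\varepsilon_2\le\tau_2<\psi-\varepsilon_2$ and $\delta-\varepsilon_2<\tau_1\le\nu-\varepsilon_2$, then $\h E_{O^c}=\cS_W$.
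\end{itemize}
\end{theorem}

Taking $r=r_0$ and $\varepsilon_2=3\tk^2m\varepsilon_1$ gives the error levels, thresholds and probability of \citet{chang2023}. Theorem~\ref{thm:main} also allows $\varepsilon_2$ to be smaller by a factor of $3\tk$, and it needs no lower bound on the degrees. Three points of comparison need care.

\paragraph{Sample size.} For $r=r_0$, condition \eqref{eq:n} says that
\[
n_k\ge\Big[\frac{3C_0}{4}\kG\Big(1+\frac8\alpha\Big)^2\big(\kS+\kS^3\kG\big)\td\Big]^2\log p_k\qquad\text{for all }k.
\]
This follows from their condition (11) for recovery in $O$ by dropping the term $(\nu/2-\delta)^{-1}$. It is also exactly the sample size condition of their Theorem 2, on which their proofs of both conclusions depend. Their second conclusion lists only a different condition, (12), and their proof asserts that (12) implies \eqref{eq:n}. It does not, since the two bounds grow like $\alpha^{-2}$ and $\alpha^{-4}$ as $\alpha\to0$. We keep \eqref{eq:n} and do not need (12). We make no claim under (12) alone.

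\paragraph{Penalty.} Their proof sets $\lambda=C_0r_0/\alpha$, which is covered with $r=r_0$. Their Assumption 6 prints $\lambda=C_0r_1/\alpha$, where $r_1=\sqrt{\log p/\min_kn_k}$. This is always covered with $r=r_1$. It is covered with $r=r_0$ whenever $r_1\le2r_0$, for instance when a block with the fewest samples has at least $p^{1/4}$ nodes. Section~\ref{sec:ex} shows that some such proviso is necessary.

\paragraph{Minimality.} Their argument concludes that $\h E_{O^c}=O^c\cap(W_\delta\times W_\delta)$, where $W_\delta$ consists of the nodes $i$ such that, in every block containing $i$, some $j\ne i$ has $0<|\tT^{(k)}_{ij}|<\delta$. Under Assumptions \ref{as:weak} and \ref{as:small} we have $W_\delta=W$, so this set is $\cS_W$. They then cite \citet{vinci2019} for its equality with $\cS_\off$. With the definition and assumptions printed in \citet{chang2023}, that equality is false, as Section~\ref{sec:ex} shows. The following weaker forms of the superset and minimality properties do hold.

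\begin{proposition}\label{prop:sup}
(i) Fix blocks and a graph satisfying Assumptions \ref{as:path} and \ref{as:cover}. Then $E_{O^c}\subseteq\cS_W$ for Lebesgue-almost every choice of the partial correlations on the edges.

(ii) If $E_{O^c}\subseteq\cS_W$, then some $\Sigma'\succ0$ has $\Sigma'_O=\Sigma_O$, $\cD_\off(\Sigma')\supseteq\cD_\off(\Sigma)$ and $E'_{O^c}=\cS_W$.
\end{proposition}

\section{Counterexamples to the Printed Statement}\label{sec:ex}

This section explains the changes to the statement. The proof of Theorem~\ref{thm:main} does not use it.

\paragraph{The output need not be minimal.} Let $V_1=\{1,2,3,7,8,10\}$ and $V_2=\{4,5,6,7,9,10\}$. For small $t>0$ and $u=(2,2,1)^\top/3$, let $\Omega$ be the symmetric matrix with unit diagonal,
\[
\Omega_{\{1,2,3\},\{4,5,6\}}=t\,uu^\top,\qquad\Omega_{7,8}=\Omega_{9,10}=t,\qquad\Omega_{8,9}=t^2,
\]
and zeros elsewhere. Let $\Sigma$ be the correlation matrix of $\Omega^{-1}$. The rescaling multiplies entries and distortions by $1+O(t^2)$, a factor we suppress. By \eqref{eq:dist}, the nonzero off-diagonal distortions are, up to symmetry,
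\[
\delta^{(1)}_{1,2}=\delta^{(2)}_{4,5}=\tfrac49t^2,\qquad
\delta^{(1)}_{1,3}=\delta^{(1)}_{2,3}=\delta^{(2)}_{4,6}=\delta^{(2)}_{5,6}=\tfrac29t^2,\qquad
\delta^{(1)}_{8,10}=\delta^{(2)}_{7,9}=t^3,
\]
and $\Theta$ vanishes at each of these pairs. For two blocks with intersection $B$, one has $\tT=\tT^{(1)}+\tT^{(2)}-(\Sigma_{B,B})^{-1}$, each term being padded with zeros \citep[Section 5.3]{lauritzen1996}. Here $B=\{7,10\}$ and $|\Sigma_{7,10}|\sim t^4$. Hence $\delta\sim\frac49t^2$, $\nu\sim t$ and $\psi\sim t^3$, and Assumptions \ref{as:weak}, \ref{as:path}, \ref{as:small} and \ref{as:cover} hold by inspection.

The graph of $\tT$ has components $\{1,2,3\}$, $\{4,5,6\}$ and $\{7,8,9,10\}$, and $S$ contains every observed pair within a component. So each $e\in O\setminus S$ joins two components and has $\Gamma_{e,S}=0$. Assumption~\ref{as:incoh} thus holds with $\alpha=1$. Both $\Theta$ and $\tT$ have a row with four nonzero entries. For large $n_1=n_2$ and suitable thresholds, every hypothesis of the printed theorem is therefore met. Since $4,8\in W$, Theorem~\ref{thm:main} gives $(8,4)\in\h E_{O^c}$ with probability at least $1-2\cdot6^{-10}$.

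However, $(8,4)\notin\cS_\off$. Let $\Sigma'$ be as in Definition~\ref{def:sup}, with inverse $\Theta'$. As $\tT^{(1)}$ depends only on $\Sigma_O$, the matrices $\Theta'$ and $\Theta$ agree at all undistorted off-diagonal pairs of block 1. So $\Theta'_{7,8}\ne0$, and $\Theta'_{7,j}=\Theta'_{8,j}=0$ for $j\le3$. By \eqref{eq:dist} with $U=\{1,2,3,8\}$, the distortion of $\Theta'$ at the pair $(7,4)$ of block 2 is
\[
\Theta'_{7,8}\,\Theta'_{8,4}/\Theta'_{8,8}.
\]
It must vanish because $\delta^{(2)}_{7,4}=0$. Hence $\Theta'_{8,4}=0$.

\paragraph{The output can miss edges.} In the first example, add nodes $11,12$ to $V_1$ and $13,14$ to $V_2$, with $\Omega_{\{11,12\},\{13,14\}}=t\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. This matrix has orthogonal rows and columns, so no new off-diagonal distortion arises and the assumptions still hold. The four new edges lie outside $\cS_W$. Thus ``almost every'' cannot be removed from Proposition~\ref{prop:sup}.

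\paragraph{The printed penalty can be too large.} In the first example, fix a large $n_2$. Add isolated nodes to $V_1$, and increase $n_1$ so that $r_0$ stays fixed. The printed conditions for recovery in $O$ continue to hold, while $\lambda=C_0r_1/\alpha$ tends to infinity. Once $\lambda\ge1$, the identity matrix satisfies the optimality conditions of \eqref{eq:lasso}, because $\h\Sigma_{ii}=1$ and $|\h\Sigma_{ij}|\le1$. Then $\h E_O=\emptyset\ne E_O$.

\section{Discussion}

We have derived the edge recovery guarantee for \MAD-NPN from one concentration bound, one convex minimization and the monotonicity of Schur complements. The data enter only through $\|(\h\Sigma-\Sigma)_O\|_\infty$, and $\h\Sigma_O$ need not have a positive semidefinite completion. The argument therefore applies to any entrywise accurate estimate of $\Sigma_O$. With $O=[p]\times[p]$, it gives a proof of the support and error bounds for the ordinary graphical Lasso without a fixed point theorem.

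Two questions remain. One is whether condition (12) of \citet{chang2023} suffices by itself for recovering $\cS_W$. The other is how to compute $\cS_\off$, since the first example shows that the full pattern of distortions can exclude pairs that $W$ alone cannot.

\begin{thebibliography}{99}
\bibitem[Anderson(1971)]{anderson1971} Anderson, W. N. (1971). Shorted operators. \emph{SIAM J. Appl. Math.}, 20:520--525.
\bibitem[Chang et~al.(2022)]{chang2022} Chang, A., Zheng, L., and Allen, G. I. (2022). Low-rank covariance completion for graph quilting with applications to functional connectivity. arXiv:2209.08273.
\bibitem[Chang et~al.(2023)]{chang2023} Chang, A., Zheng, L., Dasarathy, G., and Allen, G. I. (2023). Nonparanormal graph quilting with applications to calcium imaging. arXiv:2305.13491.
\bibitem[Dempster(1972)]{dempster1972} Dempster, A. P. (1972). Covariance selection. \emph{Biometrics}, 28:157--175.
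\bibitem[Graczyk et~al.(2025)]{graczyk2025} Graczyk, P., Ko{\l}odziejek, B., Nakashima, H., and Wilczy\'nski, M. (2025). From graphical Lasso to atomic norms: High-dimensional pattern recovery. arXiv:2506.13353.
\bibitem[Keret et~al.(2026)]{keret2026} Keret, N., Taeb, A., and Shojaie, A. (2026). Integrating multi-source local information for global undirected graph reconstruction via integer programming. arXiv:2610.38729.
\bibitem[Lauritzen(1996)]{lauritzen1996} Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.
\bibitem[Li et~al.(2014)]{li2014} Li, Y.-H., Scarlett, J., Ravikumar, P., and Cevher, V. (2014). Sparsistency of $\ell_1$-regularized $M$-estimators. arXiv:1410.7605.
\bibitem[Liu et~al.(2012)]{liu2012} Liu, H., Han, F., Yuan, M., Lafferty, J., and Wasserman, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. \emph{Ann. Statist.}, 40:2293--2326.
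\bibitem[Liu et~al.(2009)]{liu2009} Liu, H., Lafferty, J., and Wasserman, L. (2009). The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. \emph{J. Mach. Learn. Res.}, 10:2295--2328.
\bibitem[McDiarmid(1989)]{mcdiarmid1989} McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press.
\bibitem[Ravikumar et~al.(2011)]{ravikumar2011} Ravikumar, P., Wainwright, M. J., Raskutti, G., and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.}, 5:935--980.
\bibitem[Rockafellar(1970)]{rockafellar1970} Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\bibitem[Rothman et~al.(2008)]{rothman2008} Rothman, A. J., Bickel, P. J., Levina, E., and Zhu, J. (2008). Sparse permutation invariant covariance estimation. \emph{Electron. J. Stat.}, 2:494--515.
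\bibitem[Sheppard(1899)]{sheppard1899} Sheppard, W. F. (1899). On the application of the theory of error to cases of normal distribution and normal correlation. \emph{Phil. Trans. R. Soc. A}, 192:101--167.
\bibitem[Vinci et~al.(2019)]{vinci2019} Vinci, G., Dasarathy, G., and Allen, G. I. (2019). Graph quilting: Graphical model selection from partially observed covariances. arXiv:1912.05573.
\bibitem[Wainwright(2009)]{wainwright2009} Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory}, 55:2183--2202.
\bibitem[Xue and Zou(2012)]{xue2012} Xue, L. and Zou, H. (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. \emph{Ann. Statist.}, 40:2541--2571.
\end{thebibliography}

\appendix
\section{Proofs}

Put $\eta=C_0r/8$. Then $\eta\ge80r_0$ and $\varepsilon_1=2\kG(1+8/\alpha)\eta$, and the two bounds on $\lambda$ in Assumption~\ref{as:lambda} become
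\begin{equation}\label{eq:lam}
\alpha\lambda\ge4\eta,\qquad\kG(\lambda+2\eta)\le\varepsilon_1 .
\end{equation}
We deduce Theorem~\ref{thm:main} from the following three statements, and then prove them in turn.

\begin{theorem}\label{thm:est}
Suppose that Assumptions \ref{as:incoh}--\ref{as:lambda} and \eqref{eq:n} hold, and that $\|(\h\Sigma-\Sigma)_O\|_\infty\le\eta$. Then \eqref{eq:lasso} has a unique solution $\h\Theta$. It is supported in $S$, and $\|\h\Theta-\tT\|_\infty\le\varepsilon_1$.
\end{theorem}

\begin{lemma}\label{lem:schur}
For every $M\succ0$ and every $k$, we have $\|M^{(k)}-\tT^{(k)}\|_2\le\tk\,\|M-\tT\|_2$.
\end{lemma}

\begin{lemma}\label{lem:rank}
With probability at least $1-\sum_kp_k^{-10}$, we have $\|(\h\Sigma-\Sigma)_O\|_\infty\le80r_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:rank}, where Theorem~\ref{thm:est} applies. For off-diagonal $(i,j)\in O$ we have $|\h\Theta_{ij}-\Theta_{ij}|\le\delta+\varepsilon_1$. So $|\h\Theta_{ij}|\le\tau_1$ at a non-edge, and $|\h\Theta_{ij}|\ge\nu-\delta-\varepsilon_1>\tau_1$ at an edge. This is the first conclusion.

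The spectral norm of a symmetric matrix is at most its Frobenius norm and at most its largest absolute row sum. Hence $\|\h\Theta-\tT\|_2\le m\varepsilon_1$, and Lemma~\ref{lem:schur} gives $\|\h\Theta^{(k)}-\tT^{(k)}\|_\infty\le\varepsilon_2$. Now take thresholds as in the second conclusion, noting that they force $\psi>2\varepsilon_2$, and let $i\in V_k$.

If $i$ is not distorted in block $k$, then each off-diagonal $|\tT^{(k)}_{ij}|=|\Theta_{ij}|$ is zero or at least $\nu$. So $|\h\Theta^{(k)}_{ij}|$ is at most $\varepsilon_2\le\tau_2$ or at least $\nu-\varepsilon_2\ge\tau_1$, and $i$ is not flagged. If $i$ is distorted, Assumption~\ref{as:small} gives $j\ne i$ with $\psi\le|\tT^{(k)}_{ij}|\le\delta-\psi$. Then
\[
\tau_2<\psi-\varepsilon_2\le|\h\Theta^{(k)}_{ij}|\le\delta-\psi+\varepsilon_2<\delta-\varepsilon_2<\tau_1,
\]
and $i$ is flagged. Thus $\h W=W$ and $\h E_{O^c}=\cS_W$.
\end{proof}

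\begin{proof}[Proof of Theorem~\ref{thm:est}]
Put $q=\kS\td\varepsilon_1$. The two terms of \eqref{eq:n} give $q\le\frac13$ and $\frac32q\kS^2\varepsilon_1\le\eta$. Let $\cB$ be the box of symmetric matrices $Y$ supported in $S$ with $\|Y\|_\infty\le\varepsilon_1$. For $Y\in\cB$ we have $\rowsum{\tS Y}\le q$. So the eigenvalues of $\tS Y$, which are those of $\tS^{1/2}Y\tS^{1/2}$, lie in $(-1,1)$, and $\tT+Y\succ0$. By compactness, some $\Delta\in\cB$ minimizes $F(\tT+\cdot)$ over $\cB$.

\emph{Linearization.} The matrix $D=(\tT+\Delta)^{-1}-\tS$ satisfies $D=-\tS\Delta\tS-\tS\Delta D$. Therefore $\|D\|_\infty\le\kS^2\varepsilon_1+q\|D\|_\infty$, which gives $\|D\|_\infty\le\frac32\kS^2\varepsilon_1$ and $\|\tS\Delta D\|_\infty\le q\|D\|_\infty\le\eta$. Since $\tS_O=\Sigma_O$, the gradient of the smooth part of $F$ at $\tT+\Delta$ is
\[
\h\Sigma-(\tT+\Delta)^{-1}=\Gamma\Delta+N,\qquad N=\h\Sigma-\tS+\tS\Delta D,\qquad\|N_O\|_\infty\le2\eta .
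\]
The first equality shows that $N$ is symmetric.

\emph{The test point.} If a convex function is finite near a convex set, then at a minimizer over that set it has a subgradient whose inner product with every feasible direction is nonnegative \citep[Theorem 27.4]{rockafellar1970}. So there is a symmetric subgradient $Z$ of $\|\cdot\|_{1,\off}$ at $\tT+\Delta$, necessarily with $\|Z\|_\infty\le1$, such that
\[
\langle\Gamma\Delta+N+\lambda Z,\ Y-\Delta\rangle\ge0\qquad\text{for all }Y\in\cB.
\]
Take $Y$ supported in $S$ with
\begin{equation}\label{eq:test}
Y_S=-(\Gamma_{S,S})^{-1}(N+\lambda Z)_S .
\end{equation}
This matrix is symmetric because $\Gamma_{S,S}$ commutes with transposition, and $\|Y\|_\infty\le\kG(\lambda+2\eta)\le\varepsilon_1$ by \eqref{eq:lam}. So $Y\in\cB$. As $N+\lambda Z=-\Gamma Y$ on $S$, the inequality reads $\langle\Gamma(\Delta-Y),\Delta-Y\rangle\le0$. Since $\Gamma$ is positive definite, $\Delta=Y$. In particular, $\Gamma\Delta+N+\lambda Z$ vanishes on $S$.

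\emph{The other observed pairs.} For $e\in O\setminus S$, equation \eqref{eq:test}, Assumption~\ref{as:incoh} and \eqref{eq:lam} give
\[
|(\Gamma\Delta+N)_e|\le(1-\alpha)(\lambda+2\eta)+2\eta\le\lambda .
\]
Since $(\tT+\Delta)_e=0$, the matrix $Z$ remains a subgradient when each such $Z_e$ is reset to $-(\Gamma\Delta+N)_e/\lambda$. Now $F$ has a subgradient at $\tT+\Delta$ that vanishes on all of $O$. Hence $\tT+\Delta$ solves \eqref{eq:lasso}, and it is the only solution because $F$ is strictly convex.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schur}]
With $\theta=\|M-\tT\|_2/\lambda_{\min}(\tT)$ we have $(1-\theta)\tT\preceq M\preceq(1+\theta)\tT$. Completing the square shows that $x^\top A^{(k)}x=\min\{v^\top Av:v_{V_k}=x\}$ for every $A\succ0$. Therefore
\[
(1-\theta)\tT^{(k)}\preceq M^{(k)}\preceq(1+\theta)\tT^{(k)},
\]
the lower bound being trivial if $\theta\ge1$. The same formula gives $\tT^{(k)}\preceq\lambda_{\max}(\tT)I$, so $\|M^{(k)}-\tT^{(k)}\|_2\le\theta\lambda_{\max}(\tT)$.
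\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
The diagonal is estimated exactly. Fix $i\ne j$ in $V_k$, and write $n=n_k$ and $\sigma=\Sigma_{ij}$. Let $(x_a,y_a)$, $1\le a\le n$, be the latent Gaussian observations of this pair. Almost surely they have no ties and have the same ranks as the data. Put $g_{abc}=\sign(x_a-x_b)\sign(y_a-y_c)$. The centered rank of $x_a$ is $\frac12\sum_b\sign(x_a-x_b)$, and the squares of the centered ranks sum to $n(n^2-1)/12$. So the two statistics in this block are
\[
\h\tau=\frac1{n(n-1)}\sum_{a\ne b}g_{abb},\qquad\h\rho=\frac3{n(n^2-1)}\sum_a\sum_{b,c\ne a}g_{abc}.
\]
Centered jointly Gaussian variables $\xi,\zeta$ with correlation $s$ satisfy $\bE\sign(\xi\zeta)=\frac2\pi\arcsin s$ \citep{sheppard1899}. The two differences in $g_{abc}$ have correlation $\sigma$ if $b=c$, and $\sigma/2$ otherwise. With $\tau=\frac2\pi\arcsin\sigma$ and $\rho=\frac6\pi\arcsin\frac\sigma2$, it follows that
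\[
\bE\h\tau=\tau,\qquad\bE\h\rho=\frac{(n-2)\rho+3\tau}{n+1},\qquad|\bE\h\rho-\rho|\le\frac6{n+1}\le\frac3{\sqrt n}\le4r_0 .
\]
If a function of $n$ independent observations changes by at most $L$ when one of them is replaced, then it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(nL^2))$ \citep{mcdiarmid1989}. One observation enters $2(n-1)$ terms of $\h\tau$ and at most $3(n-1)^2$ terms of $\h\rho$, so $L=18/n$ serves for both. For $t=45r_0$ the probability is at most $2p_k^{-12}$.

Take a union bound over the $\binom{p_k}2$ pairs of each block. With probability at least $1-\sum_kp_k^{-10}$, the chosen statistic is within $49r_0$ of its target $\tau$ or $\rho$ for every pair and every block. The target does not depend on the block, so averaging preserves this bound. Both sine transformations send the target to $\sigma$ and are $\frac\pi2$-Lipschitz, and $49\pi/2<80$.
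\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The remaining proof concerns only the population set $\cS_W$.

\begin{proof}[Proof of Proposition~\ref{prop:sup}]
(i) Rescaling the variables does not change which distortions vanish, so we may give $\Theta$ a unit diagonal. Let $i\in V_k$ have an edge in $O^c$, and put $U=V_k^c$. Since $H_i\subseteq U$, Assumption~\ref{as:path} gives a path from $i$ to some $j\in V_k\setminus\{i\}$ whose interior is nonempty and lies in $U$. By \eqref{eq:dist}, $\delta^{(k)}_{ij}$ is a rational function of the edge weights. At $\Theta=I-tA$, with $A$ the adjacency matrix and $t>0$ small, it equals $\sum_{\ell\ge0}t^{\ell+2}A_{i,U}(A_{U,U})^\ell A_{U,j}$, which is positive because of that path. So it vanishes only on a null set. Outside finitely many such sets, both ends of every edge in $O^c$ belong to $W$.

(ii) We use the mixed parametrization of \citet{dempster1972} locally. With $\Sigma'_O=\Sigma_O$ fixed, the map $\Sigma'_{O^c}\mapsto\Theta'_{O^c}$ on symmetric arrays has derivative $-(\Theta\otimes\Theta)_{O^c,O^c}$ at $\Sigma$, which is negative definite. By the inverse function theorem, every small symmetric perturbation of $\Theta_{O^c}$ is attained by some $\Sigma'$ near $\Sigma$. Since $E_{O^c}\subseteq\cS_W$, we can choose $\Theta'_{O^c}$ with support exactly $\cS_W$. Nonzero distortions stay nonzero by continuity.
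\end{proof}

\end{document}
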